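# Partial detectability and local functional observers for linear partial differential-algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descriptor systems whose coefficients are constant-coefficient differential operators on $\mathbb R^d$, without any regularity or well-posedness assumption. We prove that a functional of the state can be estimated asymptotically by a finite system of partial differential equations if, and only if, the system is partially detectable. Both properties refer to smooth-in-time signals that are tempered or are plane waves with subexponential amplitude. The estimator may differentiate the measurements, and its Sobolev error bound may lose finitely many derivatives. We also characterize when an initially exact estimate can be kept exact. For $d=0$ and smooth signals, this answers a question of Jaiswal, Berger and Tomar by a rank test. The main tool is a theorem on parametrized systems: every pointwise detectable polynomial family of matrix pairs on a closed, possibly unbounded, semialgebraic set has a polynomial stabilizing output injection. An example with $d=2$ shows that partial detectability for tempered signals alone does not guarantee an estimator.

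**Index Terms:** Descriptor systems, Partial differential-algebraic equations, Partial detectability, Generalized functional observer, Parametrized families of systems

## I. Introduction

This paper concerns systems of the form
$$
\begin{aligned}
E(\nabla)\dot x(t)&=A(\nabla)x(t)+B(\nabla)u(t),\\
y(t)&=C(\nabla)x(t)+D(\nabla)u(t),\\
z(t)&=K(\nabla)x(t).
\end{aligned}\tag{1}
$$
Each signal depends on time $t\ge0$ and on a space variable $\zeta\in\mathbb R^d$, and $\nabla$ is the spatial gradient. The coefficients are arbitrary matrices over $\mathcal P=\mathbb R[\eta_1,\dots,\eta_d]$, with $E,A\in\mathcal P^{m\times n}$. The signals $u$ and $y$ are measured, and the $r$ components of $z$ are to be estimated. For $d=0$, (1) is an ordinary descriptor system. For $d\geq1$, the class contains all linear constant-coefficient partial differential equations (PDEs), including those with constraints or unknown inputs.

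By a *signal space* we mean one of the following spaces of complex-valued signals:

- the tempered distributions $\mathcal S'$, with the weak-$*$ topology;
- the Fréchet space $H^\infty=\bigcap_\mu H^\mu(\mathbb R^d)$;
- for $\eta\in i\mathbb R^d$, the Fréchet space $\mathcal X_\eta$ of all functions
$$
v(\zeta)=e^{\eta\cdot\zeta}\sum_{\alpha\in\mathbb N_0^d}v_\alpha\frac{\zeta^\alpha}{\alpha!}
\quad\text{with}\quad \|v\|_\rho:=\sup_\alpha|v_\alpha|\rho^{-|\alpha|}<\infty\ \text{ for all }\rho>0 .
$$

The elements of $\mathcal X_\eta$ are plane waves whose amplitude is an entire function of exponential type zero. The *behavior* $\mathscr B(\mathcal X)$ consists of all solutions $(x,u,y,z)$ of (1) with components in $C^\infty([0,\infty);\mathcal X)$. A solution with $u=0$ and $y=0$ is called *hidden*.

For $d=0$, Jaiswal, Berger and Tomar [1], building on [2], call (1) partially detectable if $z$ decays along all hidden solutions. They give a rank test and show that the property is equivalent to the existence of an asymptotic estimator that may differentiate $u$ and $y$. Their generalized functional observers must also keep an initially exact estimate exact, and they leave open which systems have such an observer. Related finite-dimensional criteria are given in [3]–[5] and, recently, in [6]–[8].

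For $d\ge1$, the standard method is to design a gain at each spatial frequency, for example from a Riccati equation [9]. The result is in general a convolution operator over the whole space. Conditions under which optimal gains are completely decentralized are studied in [10]. A *local* observer, meaning one given by finitely many differential equations, requires a gain that depends polynomially or rationally on the frequency.

Polynomial gains are known for pointwise controllable, or dually observable, families [11], [12], and on compact parameter sets, where approximation is available [13], [14]. Neither argument covers detectable families on $\mathbb R^d$. There the unobservable subspace changes dimension, and the stability margin may vanish at infinity. Algebraic theories of multidimensional stabilization and observation [15]–[17] lead to the question of whether an ideal contains a stable polynomial. Passing to this condition from the absence of unstable modes requires a property known as ideal-convexity [15], [16].

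Our results are the following.

1. Pointwise detectable polynomial families on closed semialgebraic sets have polynomial stabilizing gains (Theorem 1). In particular, every system (1) with $E=I$ that is detectable at each frequency has a Luenberger observer whose gain is a differential operator.
2. Partial detectability of (1) in the above signal spaces has an algebraic characterization (Theorem 2). It is equivalent to the existence of a local estimator (Theorem 3). Thus, if $z$ can be estimated in these spaces by any method, however nonlocal, then it can be estimated by a PDE.
3. We characterize the existence of generalized functional observers and show that order $r$ always suffices (Theorem 4). The case $d=0$ answers the question of [1] for smooth signals.
4. For $d\ge2$, partial detectability in $\mathcal S'$ alone is not sufficient, and $\bar{\mathbb C}^+\times i\mathbb R^d$ is not ideal-convex (Proposition 1). Theorem 5 gives the exact additional condition for tracking estimators in $\mathcal S'$.

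We are not aware of earlier proofs of these statements.

After the preliminaries in Section II, we construct polynomial gains in Section III. Sections IV and V treat partial detectability and observer design. Sections VI and VII contain particular cases and examples, and Section VIII concludes.

*Notation.* We write $\bar{\mathbb C}^+=\{\lambda:\operatorname{Re}\lambda\ge0\}$, $\Gamma=\bar{\mathbb C}^+\times i\mathbb R^d$, and
$$\mathcal R=\{f/a:\ f,a\in\mathcal P,\ a\text{ has no zero on }i\mathbb R^d\}.$$
Replacing $a$ by $a(\eta)a(-\eta)$, we may take denominators positive on $i\mathbb R^d$. A polynomial in $\mathcal R[s]$ is *stable* if it has no zero in $\Gamma$. A square matrix over $\mathcal R$ is *stable* if it is Hurwitz at every $\eta\in i\mathbb R^d$. The terms monic and leading coefficient refer to $s$. On signals, $s$ acts as $\partial_t$ and $\eta$ as $\nabla$, and we often omit these arguments. A *weight* is a polynomial $g(\xi)=c(1+|\xi|^2)^\kappa$ with $c\ge1$ and $\kappa\in\mathbb N_0$.

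## II. Preliminaries

We use the following standard results.

**Lemma 1** [18, Prop. 2.6.2]. *A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^d$ is bounded in modulus by a weight.*

**Lemma 2** [19, Chs. 2 and 10], [20, §3]. *Let $\mathcal U\subseteq\mathcal M$ be finitely generated modules over a commutative Noetherian ring, and let $\mathfrak a$ be an ideal.*

*(a) (Nakayama) If $\mathfrak a\,\mathcal U=\mathcal U$, then some element of $1+\mathfrak a$ annihilates $\mathcal U$.*

*(b) (Artin–Rees) $\mathcal U\cap\mathfrak a^j\mathcal M\subseteq\mathfrak a\,\mathcal U$ for large $j$.*

*(c) (Curve selection) Suppose a polynomial $\sigma$ vanishes identically on no irreducible component of a complex algebraic set $V$. Then through each point of $V$ there is a holomorphic curve germ in $V$ on which $\sigma\not\equiv0$.*

The ring $\mathcal R$ acts on every signal space. By Lemma 1, the symbols $\psi(i\xi)$, $\psi\in\mathcal R$, and all their derivatives are polynomially bounded. They are therefore Fourier multipliers on $\mathcal S'$ and $H^\infty$.

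On $\mathcal X_\eta$, the operator $\partial_j-\eta_j$ shifts the coefficients $v_\alpha$ and has $\|\cdot\|_\rho$-norm at most $\rho$. Hence any function $\psi$ holomorphic near $\eta$ acts through its Taylor series. For small $\rho$, Cauchy's estimates give
$$\|\psi(\nabla)v\|_\rho\le2^d\max_{|\eta'-\eta|_\infty\le2\rho}|\psi(\eta')|\;\|v\|_\rho.\tag{2}$$

**Lemma 3.** *Let $N\in\mathcal R^{l\times l}$ be stable. In each signal space, every solution of $\dot e=N(\nabla)e$ equals $e^{tN(\nabla)}e(0)$ and tends to zero. For each $j$ there are $c,\kappa$ such that the solutions in $H^\infty$ satisfy*
$$\|e(t)\|_{H^\mu}\le c(1+t)^{-j}\|e(0)\|_{H^{\mu+\kappa}}\quad\text{for all }\mu.\tag{3}$$

*Proof.* Write $N=N(i\xi)$. The solution $P(\xi)$ of $PN+N^*P=-I$ is continuous, semialgebraic and positive definite. By Lemma 1, $g^{-1}I\le P\le gI$ for a weight $g$, so $\|e^{tN}\|\le ge^{-t/(2g)}$. Duhamel's formula and induction on $|\alpha|$ give weights $g_\alpha,g_{\alpha,j}$ with
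$$\|\partial_\xi^\alpha e^{tN}\|\le g_\alpha(1+t)^{|\alpha|}e^{-t/(2g)}\le g_{\alpha,j}(1+t)^{-j}.$$
Thus $e^{tN(\nabla)}$ acts on the Schwartz space, on $\mathcal S'$ and on $H^\infty$, tends to zero pointwise on each, and satisfies (3).

On a small closed polydisc around any $\eta\in i\mathbb R^d$, the matrix $N$ is holomorphic and Hurwitz. So $e^{tN}\to0$ uniformly there, and (2) gives convergence in $\mathcal X_\eta$. Finally, for any solution $e$, the function $\tau\mapsto e^{(t-\tau)N(\nabla)}e(\tau)$ has derivative zero on $[0,t]$. ∎

## III. Polynomial output injection

A pair $(F,Z)$ of constant matrices is detectable if $Fv=\lambda v$, $Zv=0$ and $v\ne0$ imply $\operatorname{Re}\lambda<0$.

**Theorem 1.** *Let $\Omega\subseteq\mathbb R^d$ be closed and semialgebraic. Let $F$ and $Z$ be $l\times l$ and $q\times l$ matrices over one of the rings $\mathbb C[\xi]$, $\mathbb R[\xi]$, $\mathbb R[i\xi]$. The following are equivalent:*

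*(a) $(F(\xi),Z(\xi))$ is detectable for every $\xi\in\Omega$.*

*(b) There are matrices $L$ and $P=P^*$ over the same ring such that, on $\Omega$,*
$$P>0,\qquad P(F-LZ)+(F-LZ)^*P<0.$$

Step 1 below uses Bass's gain in the form given by Armstrong [21]. Step 3 clears denominators by increasing the gain, as in the controllable case [12]. Step 2 handles the changes in the unobservable subspace.

*Proof.* Clearly (b) implies (a). Assume (a). For $\pi=(P,\gamma)$ with $P$ Hermitian and $\gamma$ real, put
$$\Lambda(\pi)=\operatorname{diag}\big(P,\ \gamma Z^*Z-PF-F^*P\big).$$
This matrix is linear in $\pi$. Call $\pi$ *feasible* at $\xi$ if $\Lambda(\pi)>0$ there.

We claim that for each real algebraic set $V\subseteq\mathbb R^d$, some polynomial $\pi(\xi)$ is feasible on $V\cap\Omega$. This is trivial for $V=\emptyset$. Descending chains of algebraic sets terminate, so we may assume the claim for all proper algebraic subsets of a nonempty set $V$.

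*Step 1: the part of maximal rank.* Let
$$W=\sum_{j=0}^{l-1}(ZF^j)^*ZF^j,$$
whose kernel is the unobservable subspace. Let $\nu$ be the maximal rank of $W$ on $V$. Let $c_j(\xi)$ be the $j$th elementary symmetric function of its eigenvalues, with $c_0=1$. These are real polynomials. The set $V'=V\cap\{c_\nu=0\}$ is a proper algebraic subset of $V$. On $V\setminus V'$ we have $c_\nu>0$ and $\operatorname{rank}W=\nu$, and
$$\Pi=c_\nu^{-1}\sum_{j=0}^{\nu}c_{\nu-j}(-W)^j$$
is the orthogonal projector onto $\ker W$. Indeed, $\Pi$ is the product of the factors $I-W/\mu$ over the nonzero eigenvalues $\mu$ of $W$.

The polynomial $\beta=1+\operatorname{tr}F^*F$ exceeds $\|F\|$. Hence
$$Y=2\int_0^\infty e^{-t(F+\beta I)^*}Z^*Z\,e^{-t(F+\beta I)}\,dt$$
is the unique solution of $Y(F+\beta I)+(F+\beta I)^*Y=2Z^*Z$. It satisfies $Y\ge0$ and $\ker Y=\ker W$.

On $(V\setminus V')\cap\Omega$ define $L_0=(Y+\Pi)^{-1}Z^*$ and $N_0=F-L_0Z$. Since $YL_0=(I-\Pi)Z^*=Z^*$,
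$$YN_0+N_0^*Y=-2\beta Y.$$
Let $N_0v=\lambda v$ with $v\ne0$. If $Yv\ne0$, this identity gives $\operatorname{Re}\lambda=-\beta$. If $Yv=0$, then $Zv=0$ and $Fv=\lambda v$, so $\operatorname{Re}\lambda<0$ by (a). Thus $N_0$ is Hurwitz.

Let $P_0>0$ solve $P_0N_0+N_0^*P_0=-2I$. Put $G=P_0L_0$ and $\gamma_0=\operatorname{tr}G^*G$. Then
$$P_0F+F^*P_0=-2I+GZ+Z^*G^*\le-I+\gamma_0Z^*Z,$$
so $(P_0,\gamma_0)$ is feasible. It was obtained by arithmetic operations and by solving nonsingular linear systems. By Cramer's rule it equals $\tilde\pi/b$ on $(V\setminus V')\cap\Omega$, where $\tilde\pi$ is polynomial and $b$ is a real polynomial that is positive on this set. Therefore $\pi_2=c_\nu\tilde\pi$ is polynomial, feasible on $(V\setminus V')\cap\Omega$, and zero on $V'$.

*Step 2: gluing.* By the induction hypothesis, some polynomial $\pi_1$ is feasible on $V'\cap\Omega$. The set
$$S=\{\xi\in V\cap\Omega:\ \pi_1\text{ is not feasible at }\xi\}$$
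is closed, semialgebraic and disjoint from $V'$. On $S$, the function $\|\Lambda(\pi_1)\|/\lambda_{\min}(\Lambda(\pi_2))$ is continuous and semialgebraic. By Lemma 1 it is strictly smaller than some weight $g$, so $\pi_1+g\pi_2$ is feasible on $S$. It is also feasible on the rest of $V\cap\Omega$, where $\Lambda(\pi_1)>0$ and $\Lambda(\pi_2)\ge0$. This proves the claim.

*Step 3: the gain.* Take $V=\mathbb R^d$ to obtain a polynomial $\pi=(P,\gamma)$ feasible on $\Omega$. For data over $\mathbb R[\xi]$, replace $\pi(\xi)$ by $\pi(\xi)+\overline{\pi(\xi)}$. For data over $\mathbb R[i\xi]$, the pairs at $\xi$ and $-\xi$ are complex conjugates. We may then assume $\Omega=-\Omega$ from the outset and use $\pi(\xi)+\overline{\pi(-\xi)}$. In each case $\pi$ remains feasible and is defined over the given ring.

By Lemma 1 there is a weight $g$ with $2g\det P\ge\gamma$ on $\Omega$. Weights belong to all three rings. With $L=g\operatorname{adj}(P)Z^*$ we obtain
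$$P(F-LZ)+(F-LZ)^*P=PF+F^*P-2g\det(P)\,Z^*Z<0.\qquad∎$$

**Corollary 1.** *Let $\mathcal K\in\{\mathcal P,\mathcal R\}$, and let $f_1,\dots,f_q\in\mathcal K[s]$ have no common zero in $\Gamma$.*

*(a) For $F\in\mathcal K^{l\times l}$, let $Z$ be the block column with blocks $f_1(F),\dots,f_q(F)$. Then $F-LZ$ is stable for some $L$ over $\mathcal P$.*

*(b) If the ideal $(f_1,\dots,f_q)\subseteq\mathcal K[s]$ contains a monic polynomial, then it contains a monic stable polynomial.*

*Proof.* (a) If $F(\eta)v=\lambda v$, the blocks of $Z(\eta)v$ are $f_j(\lambda,\eta)v$. So $(F,Z)$ is detectable on $i\mathbb R^d$. Let $a$ be a common denominator that is positive there. Apply Theorem 1 to $(aF,aZ)$ with $\eta=i\xi$, and divide the resulting Hurwitz matrix by $a$.

(b) Let $F$ be the companion matrix of a monic element of degree $\nu\ge1$, and let $N=F-LZ$ be as in (a). Put $v=(1,s,\dots,s^{\nu-1})^\top$. Modulo the ideal we have $Fv\equiv sv$, hence $Zv\equiv0$ and $(sI-N)v\equiv0$. Multiplying by the adjugate and taking the first component gives $\det(sI-N)\equiv0$. ∎

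## IV. Partial detectability

**Definition 1** (cf. [1]). System (1) is *partially detectable in $\mathcal X$* if $z(t)\to0$ in $\mathcal X^r$ for every hidden solution in $\mathscr B(\mathcal X)$. It is *partially detectable* if this holds in every signal space.

By linearity, this means that two solutions with the same $(u,y)$ have asymptotically equal $z$. It is therefore necessary for any method of estimation. Put
$$
\mathcal E=\begin{bmatrix}E\\0\end{bmatrix},\quad
\mathcal A=\begin{bmatrix}A\\C\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B&0\\D&-I\end{bmatrix},\quad
\bar u=\begin{bmatrix}u\\y\end{bmatrix},\quad
\mathcal F=s\mathcal E-\mathcal A .
$$
Then (1) reads $\mathcal Fx=\mathcal B\bar u$, $z=Kx$. Define the ideal
$$\mathcal I=\{f\in\mathcal P[s]:\ fK=X\mathcal F\text{ for some matrix }X\text{ over }\mathcal P[s]\}.$$
Each $f\in\mathcal I$ gives an equation
$$f(\partial_t,\nabla)z=Q(\partial_t,\nabla)\bar u,\qquad Q=X\mathcal B,\tag{4}$$
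valid for all solutions. The same holds for $f\in\mathcal I\mathcal R[s]$, with $Q$ over $\mathcal R[s]$.

We will construct hidden solutions by the usual duality between modules and solution spaces. For a field $\mathbb K\supseteq\mathbb C$, let $\mathcal M$ be the quotient of $\mathbb K[s,\eta]^{1\times n}$ by the row module of $\mathcal F$. Let $\mathcal U\subseteq\mathcal M$ be the submodule generated by the classes $k_1,\dots,k_r$ of the rows of $K$. Expanding coefficients in an $\mathbb R$-basis of $\mathbb K$ shows that the annihilator of $\mathcal U$ is generated by $\mathcal I$.

**Lemma 4.** *(a) Let $\mathfrak a$ be a finite product of maximal ideals of points $(\lambda_j,\eta^j)\in\mathbb K^{1+d}$. Let $\varphi:\mathcal U\to\mathbb K$ be linear and vanish on $\mathfrak a\,\mathcal U$. Then there is a formal series*
$$x=\sum_je^{\lambda_jt+\eta^j\cdot\zeta}q_j(t,\zeta),\qquad q_j\in\mathbb K[t,\zeta]^n,$$
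*such that $\mathcal Fx=0$, and $z=Kx$ satisfies $(fz_i)(0,0)=\varphi(fk_i)$ for all $f\in\mathbb K[s,\eta]$ and all $i$.*

*(b) If $(\lambda,\eta^0)\in\mathbb K^{1+d}$ is a zero of $\mathcal I$, then there is $x=e^{\lambda t+\eta^0\cdot\zeta}q(t,\zeta)$, with $q$ polynomial, such that $\mathcal Fx=0$ and $Kx=c\,e^{\lambda t+\eta^0\cdot\zeta}$ for some $c\in\mathbb K^r\setminus\{0\}$.*

*Proof.* (a) By Lemma 2(b), $\varphi$ extends to a linear functional on $\mathcal M$ that vanishes on $\mathfrak a^\nu\mathcal M$ for some $\nu$. Define the Taylor coefficients of $x$ by $(fx)(0,0)=\varphi([f])$ for all polynomial rows $f$. Then $\mathcal Fx=0$ and $\mathfrak a^\nu x=0$. The second equation and the Chinese remainder theorem give the stated form.

(b) Let $\mathfrak a$ be the ideal of the point. It contains the annihilator of $\mathcal U$, so $\mathcal U\ne\mathfrak a\,\mathcal U$ by Lemma 2(a). Apply (a) to a nonzero functional $\varphi$ on $\mathcal U/\mathfrak a\,\mathcal U$. Since $\varphi(fk_i)=f(\lambda,\eta^0)\varphi(k_i)$, the assertion holds with $c_i=\varphi(k_i)$. ∎

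**Theorem 2.** *The following are equivalent:*

*(a) System (1) is partially detectable.*

*(b) System (1) is partially detectable in $\mathcal X_\eta$ for all $\eta\in i\mathbb R^d$.*

*(c) Both of the following conditions hold:*

- *(C1) $\mathcal I$ has no zero in $\Gamma$;*
- *(C2) $\mathcal I$ contains a polynomial whose leading coefficient has no zero on $i\mathbb R^d$.*

*(d) $\mathcal I\mathcal R[s]$ contains a monic stable polynomial.*

*Moreover, partial detectability in $\mathcal S'$ implies (C1).*

*Proof.* (a)$\Rightarrow$(b) is trivial, and (c)$\Rightarrow$(d) is Corollary 1(b).

(d)$\Rightarrow$(a): By (4), the monic stable polynomial annihilates $z$ for each hidden solution. Apply Lemma 3 to its companion matrix.

(b)$\Rightarrow$(c): A zero $(\lambda,\eta^0)\in\Gamma$ gives, by Lemma 4(b) with $\mathbb K=\mathbb C$, a hidden solution with $z\not\to0$. It belongs to both $\mathscr B(\mathcal X_{\eta^0})$ and $\mathscr B(\mathcal S')$. This proves (C1) and the last assertion.

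Suppose that (C2) fails. The leading coefficients of elements of $\mathcal I$, together with $0$, form an ideal $J=(a_1,\dots,a_q)\subseteq\mathcal P$. It contains $\sum_ja_j(\eta)a_j(-\eta)$, which equals $\sum_j|a_j|^2$ on $i\mathbb R^d$. Hence $J$ has a zero $\eta^0\in i\mathbb R^d$. Consider the ideal
$$\mathcal I_\infty=\{f\in\mathbb R[\sigma,\eta]:\ s^\nu f(1/s,\eta)\in\mathcal I\text{ for all large }\nu\}.$$
For $f\in\mathcal I_\infty$ we have $f(0,\cdot)\in J$. Thus $(0,\eta^0)$ is a zero of $\mathcal I_\infty$.

Also, $\sigma f\in\mathcal I_\infty$ implies $f\in\mathcal I_\infty$. So $\sigma$ is not a zero divisor modulo the complexification of $\mathcal I_\infty$, and it vanishes identically on no component of the zero set. By Lemma 2(c) and a change of parameter, this set contains a holomorphic curve $\tau\mapsto(\tau^\mu,\eta(\tau))$ with $\mu\ge1$ and $\eta(0)=\eta^0$.

Let $\mathbb K$ be the field of meromorphic germs at $\tau=0$. If $f\in\mathcal I$ has degree $\nu$ in $s$, then $\sigma^\nu f(1/\sigma,\eta)\in\mathcal I_\infty$. Therefore $(\tau^{-\mu},\eta(\tau))\in\mathbb K^{1+d}$ is a zero of $\mathcal I$. Lemma 4(b) yields hidden solutions
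$$x^\tau=e^{\tau^{-\mu}t+\eta(\tau)\cdot\zeta}q(\tau;t,\zeta),\qquad Kx^\tau=c(\tau)e^{\tau^{-\mu}t+\eta(\tau)\cdot\zeta},$$
for small $\tau\ne0$, with meromorphic coefficients. After division by a nonzero entry of $c$, we may assume $c_j=1$ for some $j$.

We superpose these solutions, as in the classical construction of null solutions [22, §8.6]:
$$x=\frac1{2\pi i}\oint_{|\tau|=\epsilon}x^\tau\,\frac{d\tau}{\tau(1-\tau^\mu)} .$$
The integral does not depend on the small radius $\epsilon$. Given $\rho>0$, choose $\epsilon$ so that $|\eta(\tau)-\eta^0|_\infty\le\rho/2$ on the circle. The integrand is then smooth in $t$ for the norm $\|\cdot\|_\rho$ of $\mathcal X_{\eta^0}$, uniformly on the circle. So $x$ defines a hidden solution in $\mathscr B(\mathcal X_{\eta^0})$. However,
$$z_j(t,0)=\operatorname*{Res}_{\tau=0}\frac{e^{t\tau^{-\mu}}}{\tau(1-\tau^\mu)}=\sum_{\nu\ge0}\frac{t^\nu}{\nu!}=e^t,$$
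which contradicts (b). ∎

**Remark 1.** Condition (C1) is a rank condition. Let $\mathcal G_j(\lambda,\eta)$ and $\mathcal K_j(\eta)$ be the matrices of the maps $q\mapsto\mathcal F(\lambda+\partial_t,\eta+\nabla)q$ and $q\mapsto K(\eta+\nabla)q$ on polynomial vectors of degree less than $j$. Then (C1) holds if, and only if,
$$\operatorname{rank}\begin{bmatrix}\mathcal G_j\\ \mathcal K_j\end{bmatrix}=\operatorname{rank}\mathcal G_j\quad\text{on }\Gamma\text{ for all }j.\tag{5}$$
At a zero of $\mathcal I$, (5) fails by Lemma 4(b). If $f\in\mathcal I$ and $f(\lambda,\eta)\ne0$, then $f(\lambda+\partial_t,\eta+\nabla)$ is injective on polynomials, so $\ker\mathcal G_j\subseteq\ker\mathcal K_j$. For $d=0$, (5) is the Wong sequence criterion of [1, Thm. 1].

For rational data, (C1) and (C2) are decidable. Gröbner bases give generators of $\mathcal I$ and $J$, and it remains to test two semialgebraic sets for emptiness.

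**Remark 2.** It is not enough to apply the test of [1] at each frequency separately. The system $\dot x=x$, $y=\partial_\zeta^2x$, $z=\partial_\zeta x$ passes that test at every $\eta\in i\mathbb R$. Yet $x=\zeta e^t$ is hidden and has $z=e^t$. Multiplicities in the spatial frequency matter here in the same way as Jordan chains do in [1].

## V. Observer design

We use the observer structure of [1], now with coefficients over $\mathcal R$:
$$
\begin{aligned}
\dot w&=N(\nabla)w+H(\nabla)\bar u,\\
\hat z&=R(\nabla)w+\sum_{j=0}^{h-1}M_j(\nabla)\bar u^{(j)} .
\end{aligned}\tag{6}
$$
The number $l$ of components of $w$ is the *order*, and we put $M=\sum_jM_js^j$. If $a$ is a common denominator of the coefficients, then $a(\nabla)$ is invertible on every signal space. Multiplication by $a(\nabla)$ turns (6) into an equivalent finite system of PDEs. In this sense (6) is local.

**Definition 2.** System (6) is an *estimator in $\mathcal X$* if, for each element of $\mathscr B(\mathcal X)$, it has a solution $w\in C^\infty([0,\infty);\mathcal X^l)$, and every such solution satisfies $\hat z(t)-z(t)\to0$. An estimator is

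- *tracking* if, for each element of $\mathscr B(\mathcal X)$, some $w$ gives $\hat z=z$;
- a *generalized functional observer* if $\hat z(0)=z(0)$ always implies $\hat z=z$.

When no space is named, the property is required in all signal spaces.

**Lemma 5.** *Let $\mathcal K\in\{\mathcal P,\mathcal R\}$. Let $N$ and $R$ be matrices over $\mathcal K$ with $N$ stable, and let $\tilde Q$ be a matrix over $\mathcal K[s]$. Suppose that for each element of $\mathscr B(\mathcal X)$ there is a smooth $\mathcal X^l$-valued $\theta$ with*
$$\dot\theta=N\theta+\tilde Q\bar u,\qquad z=R\theta .$$
*Then there is a tracking estimator (6) in $\mathcal X$ with coefficients over $\mathcal K$ and with these $N$ and $R$. Its error is $\hat z-z=Re$, where $\dot e=Ne$.*

*Proof.* Divide: $\tilde Q=(sI-N)T+H$, with $H$ independent of $s$. Put $M=RT$. Then $w_*=\theta-T\bar u$ solves (6) and gives $\hat z=z$. For any solution $w$, the difference $e=w-w_*$ satisfies $\dot e=Ne$ and $\hat z-z=Re$. Apply Lemma 3. ∎

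**Theorem 3.** *System (1) has an estimator (6) if, and only if, it is partially detectable. The estimator can be chosen tracking, with $N$ stable and error $\hat z-z=R(\nabla)e$, where $e$ obeys (3) for signals in $H^\infty$.*

*Proof.* For necessity, take a hidden solution and $w=0$. Then $\hat z=0$, so $z\to0$.

For sufficiency, Theorem 2 gives a monic stable $f\in\mathcal I\mathcal R[s]$. Multiplying by $s+1$ if necessary, we may assume its degree $\nu$ is positive. With $\theta=(z,\dot z,\dots,z^{(\nu-1)})$, equation (4) takes the form required in Lemma 5. Here $N$ is the block companion matrix of $fI_r$, $R=[I_r\ 0\ \cdots\ 0]$, and $\tilde Q$ has last block $Q$ and zeros elsewhere. ∎

**Remark 3.** Locality does not reduce the supremum of attainable exponential rates. Suppose (C2) holds and, for some $\alpha>0$, $\mathcal I$ has no zero with $\operatorname{Re}\lambda\ge-\alpha$ and $\eta\in i\mathbb R^d$. Applying Corollary 1(b) after a shift of $s$ makes $N+\alpha I$ stable, so (3) gains the factor $e^{-\alpha t}$. Conversely, by Lemma 4(b), each zero $(\lambda,\eta)\in\mathbb C\times i\mathbb R^d$ produces an error $c\,e^{\lambda t+\eta\cdot\zeta}$, $c\neq0$, in every estimator.

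We next determine when an exact initial estimate can be preserved.

**Theorem 4.** *The following are equivalent:*

*(a) System (1) has a generalized functional observer.*

*(b) System (1) is partially detectable, and in each signal space every hidden solution with $z(0)=0$ has $z=0$.*

*(c) Condition (C1) holds, and there are $F\in\mathcal R^{r\times r}$ and a matrix $X$ over $\mathcal R[s]$ with*
$$(sI-F)K=X\mathcal F.\tag{7}$$

*(d) System (1) has a tracking generalized functional observer of order $r$, with $R=I_r$ and $N$ stable.*

*Proof.* (d)$\Rightarrow$(a) is trivial. For (a)$\Rightarrow$(b), take $w=0$ along hidden solutions.

(b)$\Rightarrow$(c): Conditions (C1) and (C2) hold by Theorem 2. Let $f$ be the polynomial in (C2), and take $\mathbb K=\mathbb C$. Let $\mathcal U_0$ be the $\mathbb C[\eta]$-span of $k_1,\dots,k_r$. Let $\Theta$ be the set of polynomials in $\mathbb C[\eta]$ without zeros on $i\mathbb R^d$. Since $f\,\mathcal U=0$, the module $\Theta^{-1}(\mathcal U/\mathcal U_0)$ is finitely generated over $\Theta^{-1}\mathbb C[\eta]$. We show that it is zero.

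An ideal of $\mathbb C[\eta]$ without a zero on $i\mathbb R^d$ meets $\Theta$, as one sees by summing the squared moduli of its generators. So the maximal ideals of $\Theta^{-1}\mathbb C[\eta]$ correspond to the points of $i\mathbb R^d$. If the module were nonzero, Lemma 2(a) would give a point $\eta^0\in i\mathbb R^d$, with ideal $\mathfrak n\subseteq\mathbb C[\eta]$, such that
$$\mathcal U\ne\mathcal U_0+\mathfrak n\,\mathcal U.$$
Choose a nonzero functional $\varphi$ on $\mathcal U$ that vanishes on the right-hand side.

Let $\lambda_j$ be the roots of $f(s,\eta^0)$, with multiplicity. The product $\mathfrak a$ of the ideals of the points $(\lambda_j,\eta^0)$ lies in the ideal generated by $f$ and $\mathfrak n$. Hence $\varphi$ vanishes on $\mathfrak a\,\mathcal U$, and Lemma 4(a) gives a hidden solution in $\mathscr B(\mathcal X_{\eta^0})$. It has $z(0)=0$ because $\varphi(\mathcal U_0)=0$, and $z\ne0$ because $\varphi\ne0$. This contradicts (b).

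Thus some $a\in\Theta$ satisfies $a\,s\,k_i\in\mathcal U_0$ for all $i$. Multiplying $a$ by its coefficientwise conjugate, we may assume $a\in\mathcal P$. Then $asK=F_1K+X_1\mathcal F$, with $F_1$ over $\mathbb C[\eta]$ and $X_1$ over $\mathbb C[s,\eta]$. Taking real parts of the coefficients and dividing by $a$ gives (7).

(c)$\Rightarrow$(d): By (7), every solution satisfies $\dot z=Fz+Q_1\bar u$, where $Q_1=X\mathcal B$. Let $f_1,\dots,f_q$ generate $\mathcal I$, and let $Z$ be the block column of the matrices $f_j(F)$. Each $f_j(s)I-f_j(F)$ is a polynomial multiple of $sI-F$. Together with (4), this gives $Zz=Q_2\bar u$ for some $Q_2$ over $\mathcal R[s]$. By Corollary 1(a), $N=F-LZ$ is stable for some $L$. Then
$$\dot z=Nz+(Q_1+LQ_2)\bar u .$$
Apply Lemma 5 with $\theta=z$. The error is $e^{tN(\nabla)}(\hat z(0)-z(0))$, which vanishes if $\hat z(0)=z(0)$. ∎

The last result of this section involves only tempered signals. It also determines when a tracking estimator needs no denominators.

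**Theorem 5.** *Let $\mathcal K\in\{\mathcal P,\mathcal R\}$. A tracking estimator in $\mathcal S'$ with coefficients over $\mathcal K$ exists if, and only if,*

*(i) system (1) is partially detectable in $\mathcal S'$, and*

*(ii) some equation $fz=Q\bar u$ holds on $\mathscr B(\mathcal S')$, with $Q$ over $\mathcal K[s]$ and $f\in\mathcal K[s]$ monic but not necessarily stable.*

*Proof.* Necessity of (i) follows by taking $w=0$. For (ii), use a solution $w$ with $\hat z=z$, and take $f=\det(sI-N)$ and $Q=R\operatorname{adj}(sI-N)H+fM$.

Conversely, clear denominators in $fKx=Q\bar u$ and append this equation to $\mathcal Fx=\mathcal B\bar u$. This does not change $\mathscr B(\mathcal S')$. Equation (4) and Lemma 4 hold for arbitrary matrices $\mathcal F,\mathcal B$ over $\mathcal P[s]$, with the same proofs. So the new ideal $\mathcal I$ satisfies (C1) by (i), and $\mathcal I\mathcal K[s]$ contains $f$. Corollary 1(b) gives a monic stable element of $\mathcal I\mathcal K[s]$. The construction in the proof of Theorem 3 now stays within $\mathcal K$. ∎

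## VI. Particular cases

### A. Ordinary descriptor systems

Let $d=0$. Define the matrix with $n+1$ block rows and $n+2$ block columns
$$\mathcal T=\begin{bmatrix}-\mathcal A&\mathcal E&&\\&\ddots&\ddots&\\&&-\mathcal A&\mathcal E\end{bmatrix},$$
and put $K^{(0)}=[K\ 0\ \cdots\ 0]$ and $K^{(1)}=[0\ K\ 0\ \cdots\ 0]$.

**Corollary 2.** *For $d=0$, a generalized functional observer exists if, and only if, (1) is partially detectable and*
$$\operatorname{rank}\begin{bmatrix}\mathcal T\\K^{(0)}\\K^{(1)}\end{bmatrix}=\operatorname{rank}\begin{bmatrix}\mathcal T\\K^{(0)}\end{bmatrix}.\tag{8}$$

*Proof.* Compare coefficients in (7). A solution with $\deg X<\nu$ exists exactly when
$$\mathcal Ex_{j+1}=\mathcal Ax_j\ \ (0\le j<\nu),\quad Kx_0=0\qquad\Longrightarrow\qquad Kx_1=0.$$
A pair $(x_0,x_1)$ with $\mathcal Ex_1=\mathcal Ax_0$ extends to such a chain exactly when $x_1\in\mathcal V^{\nu-1}$, where $\mathcal V^0=\mathbb R^n$ and $\mathcal V^{j+1}=\mathcal A^{-1}(\mathcal E\mathcal V^j)$. This decreasing Wong sequence is constant from $j=n$ on. It is therefore enough to take $\nu=n+1$, which gives (8). Now apply Theorem 4. ∎

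For smooth signals, this identifies the class $\Sigma_2$ whose characterization was left open in [1]. Condition (8) is an analogue of Darouach's first condition for derivative-free observers of order $r$ [5]. Here it is necessary for observers of every order.

### B. State space PDEs

**Corollary 3.** *Let $E=I_n$. Then partial detectability, partial detectability in $\mathcal S'$, and (C1) are equivalent. They hold if, and only if, there is an estimator with coefficients over $\mathcal P$ and $M=0$.*

*Proof.* The monic polynomial $\chi=\det(sI-A)$ lies in $\mathcal I$. So (C2) holds, and the first assertion follows from Theorem 2. Necessity in the second assertion follows from Theorem 3.

Under (C1), Corollary 1(b) gives a monic stable $f\in\mathcal I$, which we may take of degree $\nu\ge n$. Write $fK=X_1(sI-A)+X_2C$. Since $\chi C=C\operatorname{adj}(sI-A)(sI-A)$, we may reduce $X_2$ modulo $\chi$. Then $X_2$, and hence $X_1$, has degree less than $\nu$ in $s$. Thus (4) holds with $\deg Q<\nu$. In the proof of Theorem 3, $M$ is the polynomial part of $R(sI-N)^{-1}\tilde Q=Q/f$, so $M=0$. ∎

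### C. Luenberger observers and stabilization

Let $E=K=I_n$. Plane waves show that an estimator can exist only if $(A(\eta),C(\eta))$ is detectable for all $\eta\in i\mathbb R^d$. Under this condition, Theorem 1 and Lemma 3 give a differential operator $L(\nabla)$ such that
$$\dot{\hat x}=A(\nabla)\hat x+B(\nabla)u+L(\nabla)\big(y-C(\nabla)\hat x-D(\nabla)u\big)$$
is an observer. The matrix $P$ of Theorem 1, read as a differential operator, defines a local energy $\int e^*Pe\,d\zeta$. By Plancherel's theorem, this energy decreases along errors in $H^\infty$.

If $(A(\eta),B(\eta))$ is also stabilizable on $i\mathbb R^d$, then Theorem 1 applied to $(A^\top,B^\top)$ gives $G$ over $\mathcal P$ with $A-BG$ stable. With $u=-G(\nabla)\hat x$, the closed loop is block triangular in the variables $(x,\hat x-x)$, with stable diagonal blocks. Hence every such system is stabilized, in the sense of Lemma 3, by a controller built from differential operators alone.

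## VII. Illustrative examples

### A. An unstable wave equation

Consider, on $\mathbb R^d$ with $d\geq1$,
$$\ddot z=\Delta z+z+u,\qquad y=\dot z+cz,\qquad c=1+\tfrac12\Delta.$$
Low frequencies are unstable, and the system is unobservable at frequency zero. The output equation $\dot z=-cz+y$ has the form arising from (7), but it is a backward heat equation. Eliminating $\ddot z$ gives the constraint
$$\tfrac14\Delta^2z=cy-\dot y+u .$$
Injecting this constraint with gain $1$ and applying Lemma 5, we obtain
$$\dot w=-\big(1+\tfrac12\Delta+\tfrac14\Delta^2\big)w+\big(3+\Delta+\tfrac14\Delta^2\big)y+u,\qquad\hat z=w-y.$$
The error has symbol $-1+\frac12|\xi|^2-\frac14|\xi|^4\le-\frac34$. This is a generalized functional observer of order one, and its $L^2$ error decays at least like $e^{-3t/4}$.

### B. An obstruction at infinite temporal frequency

Let $d=2$, $b=-\eta_1^2-1$ and $f=-\eta_2^2-b^3$. At $\eta=i\xi$ these equal $\xi_1^2-1$ and $\xi_2^2-b^3$, so the real curve $f=0$ has two cusps. Consider
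$$b(\nabla)\dot x=-x+u,\qquad y=f(\nabla)x,\qquad z=x.\tag{9}$$
Here $\mathcal I=(bs+1,f)$. On $i\mathbb R^2$, $f=0$ forces $b\ge0$, so (C1) holds.

**Proposition 1.** *(a) System (9) is partially detectable in $\mathcal S'$.*

*(b) Every polynomial in $\mathcal I\,\mathbb C[s,\eta]$ has a zero in $\Gamma$.*

*(c) System (9) has no estimator in $\mathcal S'$. This remains true if the first equation of (6) is replaced by $Sw=H\bar u$, with $S,H$ over $\mathcal P[s]$, $S$ square, and $\det S$ stable.*

*Proof.* (a) The Fourier transform $\tilde x(t)$ of a hidden solution is supported in $\{f=0\}\subseteq\{b\ge0\}$. Let $\psi(v)=e^{-1/v}$ for $v>0$ and $\psi(v)=0$ otherwise. For $t>0$ put
$$\delta(t)=\tilde x(t)-\psi(b/t)\,\tilde x(0).$$
Then $(b\partial_t+1)\delta=0$, and $\delta$ vanishes on $\{b>0\}$. So $\delta$ is supported in the two points where $f=b=0$. On compact time intervals its order is bounded, by the Banach–Steinhaus theorem. Hence $b^j\delta=0$ there for large $j$, and $\delta=(-\partial_t)^jb^j\delta=0$.

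All derivatives of $\psi$ are bounded, and $|\psi(v)|\le|v|$. Thus $\psi(b/t)\phi\to0$ in the Schwartz space for each Schwartz function $\phi$, and $\tilde x(t)\to0$.

(b) Suppose that $\chi\in\mathcal I\,\mathbb C[s,\eta]$ has no zero in $\Gamma$, and let $\nu$ be its degree in $s$. Near $\xi=(1,0)$, use the real-analytic coordinates $\beta=(b,\xi_2)$, and put
$$\Phi(\sigma,\beta)=\sigma^\nu\chi(1/\sigma,i\xi).$$
This function is holomorphic near the origin. It has no zero with $\operatorname{Re}\sigma>0$ and $\beta$ real, and
$$\Phi(-\tau^2,\tau^2,\tau^3)=0.\tag{10}$$
Let $\mu\ge1$ be the order of the zero of $\Phi(\cdot,0)$ at $0$. We adapt the tangent cone argument for microhyperbolic functions [22, §8.7].

Fix $\beta\in\mathbb R^2$. The $\mu$ small roots of $\Phi(\cdot,\epsilon\beta)$ are Puiseux series in $\epsilon$. Suppose one has leading term $c\,\epsilon^\kappa$ with $0<\kappa<1$. Continuing it to the rays $\arg\epsilon=j\pi$ gives roots, for real $\epsilon$, whose arguments approach $\arg c+j\pi\kappa$. These angles advance in steps smaller than $\pi$, so one of them points into the open right half-plane. This is impossible, and so all these roots are $O(|\epsilon|)$.

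Weierstrass preparation now gives $\Phi(\epsilon\sigma,\epsilon\beta)=O(|\epsilon|^\mu)$ for all $\sigma\in\mathbb C$ and $\beta\in\mathbb R^2$. Thus the lowest homogeneous part $\Phi_\mu$ of $\Phi$ has degree $\mu$, and its coefficient of $\sigma^\mu$ is nonzero. Apply Hurwitz's theorem to $\epsilon^{-\mu}\Phi(\epsilon\sigma,\epsilon\beta)$ as $\epsilon\uparrow0$. It shows that $\Phi_\mu(\cdot,\beta)$ has no zero with $\operatorname{Re}\sigma<0$. But dividing (10) by $\tau^{2\mu}$ and letting $\tau\to0$ gives $\Phi_\mu(-1,1,0)=0$, a contradiction.

(c) Suppose an estimator of either kind exists. In the case of (6), put $S=sI-N$. For $\eta\in i\mathbb R^2$ and $\lambda>0$ with $\det S(\lambda,\eta)\ne0$, take $x=e^{\lambda t+\eta\cdot\zeta}$, define $\bar u$ by (9), and take $w=(S^{-1}H)(\lambda,\eta)\bar u$. The error is a constant multiple of $x$ and tends to zero, so it vanishes. These points are Zariski dense, and therefore
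$$\det S=\big(R\operatorname{adj}(S)H+\det(S)M\big)\begin{bmatrix}bs+1\\f\end{bmatrix}\in\mathcal I\mathcal R[s].$$
If $\det S$ is stable, clearing denominators contradicts (b). If $S=sI-N$, then $\det S$ is monic, and Corollary 1(b) leads to the same contradiction. ∎

A set is ideal-convex if every ideal without a zero in the set contains a polynomial without a zero in the set. Part (b) shows that $\Gamma$ is not ideal-convex for $d=2$, and hence, by adding variables, for any $d\ge2$. In particular, the monic element in Corollary 1(b) cannot be dispensed with. Parts (a) and (c) show that the spaces $\mathcal X_\eta$ cannot be omitted from Theorem 3.

## VIII. Conclusion

For constant-coefficient partial differential-algebraic systems on $\mathbb R^d$, partial detectability in the signal spaces of Section I is equivalent to the existence of a local estimator. A generalized functional observer exists exactly when, in addition, the hidden trajectories of $z$ are determined by their initial values. Both results rest on the existence of polynomial gains for pointwise detectable families. Our construction does not minimize the differential order of these gains or the loss of derivatives in (3). Sharp bounds for both, and extensions to domains with boundary, remain open.
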